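Claude

*Autonomous unpublished manuscript*

Letter

# Geometric-Mean Timescale Threshold for Distributed Generalized-Nash-Equilibrium Seeking With Shared Equality Constraints

Dear Editor,

This letter determines, up to constant factors, how the time constants of the multi-agent system (MAS) in [1] must be related, in the worst case, when players share nonlinear equality constraints. The MAS moves the actions on timescale $\epsilon_1$, solves a sequential quadratic programming (SQP) subproblem on timescale $\epsilon_2$, and estimates the actions on timescale $\epsilon_3$. We start it at rest, with zero multipliers and exact estimates. Suppose that the distinct constraints have independent gradients and that the centralized SQP flow leads to an exponentially stable critical point. Then the MAS converges if $\epsilon_2/\epsilon_1$, $\epsilon_3/\epsilon_1$ and $\epsilon_3/\sqrt{\epsilon_1\epsilon_2}$ are small. The third condition is sharp. In a four-player game with a common strongly convex quadratic cost, the actions circle forever when the second ratio is small and the third is large. Thus, solving the subproblem faster can destroy convergence.

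The approach of [1] to generalized-Nash-equilibrium (GNE) seeking combines the leader-following estimator of [2] with the two-timescale SQP network of [3]. Its Theorem 2 asserts convergence under separate upper bounds on $\epsilon_2/\epsilon_1$ and $\epsilon_3/\epsilon_1$. Convergence under sufficient timescale separation is also established for monotone variational inequalities with polyhedral constraints in [4], and locally for distributed equality-constrained optimization in [5]. Shared constraints are usually treated by consensus on the multipliers [6], although [7] dispenses with it for linear equalities in strongly monotone games. These results do not quantify the effect of linearizing one nonlinear constraint at several different estimates.

It is known that gradient play can avoid equilibria or cycle [8], and that the ratios of small parameters can affect boundary-layer stability [9]. The obstruction found here has a different source: the copies of a constraint disagree slightly, and a fast solver enforces their difference as an additional constraint. Regularizing the multipliers of degenerate constraints is the idea of stabilized SQP [10], and our threshold resembles the rule that a regularization parameter should dominate the squared data error [11]. The contributions are as follows: 1) We prove the sufficient condition above and quantify how multiplier consensus relaxes it. 2) We prove a matching lower bound on a four-node ring, which disproves Theorem 2 of [1]. 3) Using general quadratic games, we show that the geometric mean is the correct threshold on every connected graph with at least four nodes, except possibly stars.

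**Notations:** $\mathrm{col}[\cdot]$ stacks vectors or matrices, $\otimes$ is the Kronecker product, $1_N$ is the all-ones vector, and $\|\cdot\|$ is the 2-norm. We identify $\mathbb C$ with $\mathbb R^2$, with imaginary unit $\mathrm i$ and real inner product $\langle\cdot,\cdot\rangle$. Jacobians have one row per component.

**Graph theory fundamentals:** The graph $\mathcal G$ has $N\ge2$ nodes, weights $a_{ij}=a_{ji}\ge0$ with $a_{ii}=0$, and Laplacian $L$. Let $C=\mathrm{diag}(a_{11},\dots,a_{1N},\dots,a_{NN})$. After a permutation, $B=L\otimes I_N+C$ is block diagonal with blocks $B_j=L+\mathrm{diag}(a_{1j},\dots,a_{Nj})$. These blocks are positive definite when $\mathcal G$ is connected.

**Problem statement:** Player $i$ solves

$$\min_{x_i\in\mathbb R} f_i(\mathbf x)\quad\text{s.t.}\quad h_i(\mathbf x)=0 \tag{1}$$

where $\mathbf x=\mathrm{col}[x_1,\dots,x_N]$, and $h_i$ may be vector-valued or absent. Put $\nabla f=\mathrm{col}[\partial f_i/\partial x_i]$ and $h=\mathrm{col}[h_i]$.

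*Definition 1:* A pair $(\mathbf x,\mu)$ is a critical point of game (1) if $\nabla f(\mathbf x)+\nabla h(\mathbf x)^T\mu=0$ and $h(\mathbf x)=0$.

*Assumption 1:* All $f_i$ and $h_i$ are smooth, and $\mathcal G$ is connected.

*Assumption 2:* $h=E\phi$, where $E$ is constant, $E^TE=I$, and $\nabla\phi$ has full row rank on an open set $\Omega$.

The matrix $E$ records repetitions among the constraints. It is square if there are none, and $E=1_N/\sqrt N$ if all players share one scalar constraint.

Fix a positive diagonal matrix $M$. The SQP subproblem minimizes $\frac12\mathbf z^TM\mathbf z+\nabla f^T\mathbf z$ subject to $\phi+\nabla\phi\,\mathbf z=0$. Its solution $\mathbf z_*(\mathbf x)$ and multiplier $\ell_*(\mathbf x)$ satisfy

$$J(\mathbf x)\begin{pmatrix}\mathbf z_*\\ \ell_*\end{pmatrix}=\begin{pmatrix}-\nabla f\\ \phi\end{pmatrix},\qquad J(\mathbf x)=\begin{pmatrix}M&\nabla\phi^T\\-\nabla\phi&0\end{pmatrix}. \tag{2}$$

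On $\Omega$, every eigenvalue of $J$ has positive real part. Indeed, for a unit eigenvector $\mathrm{col}[\mathbf z,\ell]$ the real part is $\mathbf z^HM\mathbf z$, and $\mathbf z=0$ would force $\ell=0$. Hence $\mathbf z_*$ and $\ell_*$ are smooth on $\Omega$. The centralized SQP flow is

$$\dot{\mathbf x}=\mathbf z_*(\mathbf x). \tag{3}$$

*Assumption 3:* Flow (3) has an exponentially stable equilibrium $\mathbf x^*$, with basin of attraction $\mathcal A\subset\Omega$.

*Remark 1:* Assumption 3 excludes the instabilities described in [8]. Any remaining failure is caused by the multi-timescale implementation.

**Main results:** We study the MAS

$$\begin{aligned}
\epsilon_1\dot{\mathbf x}&=\mathbf z\\
\epsilon_2\dot{\mathbf z}&=-M\mathbf z-\nabla F(\mathbf y)-\nabla H(\mathbf y)^T\mu\\
\epsilon_2\dot\mu&=H(\mathbf y)+\nabla H(\mathbf y)\mathbf z-\gamma\Gamma\mu\\
\epsilon_3\dot{\mathbf y}&=-B(\mathbf y-1_N\otimes\mathbf x).
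\end{aligned}\tag{4}$$

Here $\mathbf y=\mathrm{col}[\mathbf y_i]$, and each player evaluates its functions at its own estimate $\mathbf y_i$. That is, $\nabla F=\mathrm{col}[\partial_{x_i}f_i(\mathbf y_i)]$, $H=\mathrm{col}[h_i(\mathbf y_i)]$ and $\nabla H=\mathrm{col}[\nabla h_i(\mathbf y_i)]$.

For $\gamma=0$, this is MAS (5) of [1] without inequality constraints. The optional term with $\gamma\ge0$ is multiplier consensus, where $\Gamma$ is symmetric positive semidefinite and $\ker\Gamma=\mathrm{range}\,E$. When all players share one scalar constraint, we take $\Gamma=L$. A *cold start* means $\mathbf z(0)=0$, $\mu(0)=0$ and $\mathbf y(0)=1_N\otimes\mathbf x(0)$.

From now on, time is measured in units of $\epsilon_1$, and

$$\epsilon=\frac{\epsilon_2}{\epsilon_1},\qquad \delta=\frac{\epsilon_3}{\epsilon_1},\qquad \kappa=\frac{\delta^2}{\epsilon+\gamma}. \tag{5}$$

For $\gamma=0$, we have $\kappa=\epsilon_3^2/(\epsilon_1\epsilon_2)$. After a cold start, the estimation error $\eta=\mathbf y-1_N\otimes\mathbf x$ obeys

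$$\delta\dot\eta=-B\eta-\delta\,1_N\otimes\mathbf z,\qquad\eta(0)=0. \tag{6}$$

We first record two standard perturbation estimates (cf. [12, Ch. 9]).

*Lemma 1:* Let $\mathcal J$ be a compact set of matrices whose eigenvalues have positive real parts. There are $c_1,c_2>0$ such that, if $J(t)\in\mathcal J$, $\epsilon\|\dot J\|\le c_2$ and $\epsilon\dot u=-J(t)u+r(t)$, then

$$\|u(t)\|\le c_1e^{-c_2t/\epsilon}\|u(0)\|+\frac{c_1}{\epsilon}\int_0^te^{-c_2(t-\tau)/\epsilon}\|r(\tau)\|\,\mathrm d\tau .$$

*Proof:* The solution $P\succ0$ of $J^TP+PJ=I$ is smooth in $J$ near $\mathcal J$. For small $c_2$ we have $\epsilon\|\dot P\|\le1/2$, so $\epsilon\frac{\mathrm d}{\mathrm dt}(u^TPu)\le-\frac12\|u\|^2+2u^TPr$. Integrate the resulting inequality for $(u^TPu)^{1/2}$. ■

*Lemma 2:* Let $p^\circ$ be an exponentially stable equilibrium of a smooth field $G$, and let $K$ be a compact subset of its basin. There are a compact subset $K'$ of the basin and $\alpha,c_3,c_4>0$ with the following property. Suppose that $\dot p=G(p)+r(t)$ on $[0,T]$, $p(0)\in K$, and $\int\|r\|\le c_4$ over every subinterval of length at most one. Then $p$ stays in the interior of $K'$, and

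$$\|p(t)-p^\circ\|\le c_3e^{-2\alpha t}+c_3\int_0^te^{-2\alpha(t-\tau)}\|r(\tau)\|\,\mathrm d\tau .$$

*Proof:* In a suitable quadratic norm, $\frac{\mathrm d}{\mathrm dt}|p-p^\circ|\le-2\alpha|p-p^\circ|+|r|$ on a ball of some radius $\varrho$ about $p^\circ$. Unperturbed solutions from $K$ are within $\varrho/4$ of $p^\circ$ at a common time $T_0$. For small $c_4$, Gronwall's inequality keeps the perturbed solutions near these arcs and puts them within $\varrho/2$ at $T_0$. Afterwards, the differential inequality keeps them in the ball and gives the estimate. ■

Each theorem below is proven by assuming bounds involving a constant $R$ on $[0,T]$ and recovering them strictly. We write $c_0$ for positive constants that may change from line to line but are independent of $R$. Constants in $O(\cdot)$ may depend on $R$. Neither kind depends on $\epsilon,\delta,\gamma,c,T$ or the initial point in the given compact set. We fix $R$ first and the small constant $c$ afterwards.

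*Theorem 1:* Under Assumptions 1–3, let $K\subset\mathcal A$ be compact. There are $c,R,\alpha>0$ such that, if $\epsilon,\delta,\kappa\le c$, then every cold start with $\mathbf x(0)\in K$ converges to an equilibrium of MAS (4), and $\|\mathbf x(t)-\mathbf x^*\|\le Re^{-\alpha t}$. The limit of $(\mathbf x,\mu)$ is a critical point. If $E$ is square, the condition on $\kappa$ can be omitted.

*Proof:* Take $K'$ and $\alpha$ from Lemma 2 applied to (3). Put $\ell=E^T\mu$, $\nu=\mu-E\ell$ and $u=\mathrm{col}[\mathbf z-\mathbf z_*(\mathbf x),\ell-\ell_*(\mathbf x)]$. Suppose that on $[0,T]$

$$\mathbf x\in K',\qquad\|u\|+\|\mathbf z\|\le Re^{-\alpha t}. \tag{7}$$

Then $\ell=O(1)$, and (6) gives $\eta=O(\delta e^{-\alpha t})$. Since $I-EE^T$ annihilates $h(\mathbf x)$ and $\nabla h(\mathbf x)$,

$$\epsilon\dot\nu=-\gamma\Gamma\nu+O(\delta e^{-\alpha t}),\qquad\nu(0)=0 .$$

As $\nu\perp\ker\Gamma$, variation of constants gives $\|\nu\|=O(\delta\min\{1/\epsilon,1/\gamma\})$. Therefore $\|\eta\|\|\nu\|=O(\kappa e^{-\alpha t})$. If $E$ is square, then $\nu=0$ and this term is absent.

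Using (2), $E^T\Gamma=0$ and $\frac{\mathrm d}{\mathrm dt}(\mathbf z_*,\ell_*)=O(\|\mathbf z\|)$, we obtain

$$\epsilon\dot u=-J(\mathbf x)u+O\big((\epsilon+\delta+\kappa)e^{-\alpha t}\big).$$

Lemma 1 yields $\|u\|\le c_0e^{-c_2t/\epsilon}+O(c)e^{-\alpha t}$. For small $c$, it follows that $\|u\|\le c_0e^{-\alpha t}$ and $\int_0^T\|u\|\le c_4$. By Lemma 2, $\mathbf x$ stays in the interior of $K'$ and $\|\mathbf x-\mathbf x^*\|\le c_0e^{-\alpha t}$. Hence $\|\mathbf z\|\le\|\mathbf z_*(\mathbf x)\|+\|u\|\le c_0e^{-\alpha t}$.

For large $R$, (7) is thus strict, and it extends to all $t\ge0$. Finally, $\nu\to0$ if $\gamma>0$, while $\dot\nu$ is integrable if $\gamma=0$. The whole state converges, and the equilibrium equations of (4) give Definition 1. ■

We now construct the game for the lower bound. Take the ring 1–2–3–4–1 with unit weights, and $M=mI_4$ with any $m>0$. Introduce the real-linear maps

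$$s(\mathbf x)=\frac{(x_1+x_2)+\mathrm i(x_3+x_4)}2,\qquad d(\mathbf x)=\frac{(x_1-x_2)+\mathrm i(x_3-x_4)}2. \tag{8}$$

All four players have the same cost and constraint:

$$f_i=f:=|d-\mathrm is|^2+|s-1|^2,\qquad h_i=\psi:=|s|^2-1 . \tag{9}$$

The cost is strongly convex. Its minimizer $\mathbf x^*=(1,1,1,-1)^T$ is feasible, and so is a GNE. With $q=\mathrm is-d$ and $b=s-1-\mathrm iq$, differentiation gives

$$d(\nabla f)=-q,\qquad s(\nabla f)=b,\qquad d(\nabla\psi^T)=0,\qquad s(\nabla\psi^T)=s. \tag{10}$$

Assumption 2 holds on $\Omega=\{s\ne0\}$. Flow (3) satisfies $\dot\psi=-\psi$, and on the feasible set it is the Riemannian gradient descent flow of $f/m$. Since $\nabla f(\mathbf x^*)=0$ and $\nabla^2f\succ0$, Assumption 3 holds. The only other critical action profile has $s=-1$, $q=0$ and $f=4$. Thus $\mathcal A$ contains every feasible point with $f<4$.

Put $V=q/s=V_1+\mathrm iV_2$. Along any curve with $\dot s=(\rho+\mathrm i\omega)s$, where $\rho$ and $\omega$ are real,

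$$\dot\psi=2(1+\psi)\rho,\qquad\dot V=-\dot d/s+(\mathrm i-V)(\rho+\mathrm i\omega). \tag{11}$$

We will show that, for large $\kappa$, the state $p=(\psi,V)$ approximately follows

$$\begin{gathered}\dot\psi=-\psi,\qquad\dot V=-V/m+(\mathrm i-V)(\rho_0+\mathrm i\omega_0),\\ \rho_0=-\frac{\psi}{2(1+\psi)},\qquad\omega_0=-(1+\rho_0)\frac{V_1}{V_2},\end{gathered} \tag{12}$$

on the domain $\psi>-1$, $V_1<0<V_2$.

*Lemma 3:* Let $V^\circ=(-\sqrt m+\mathrm im)/(m+1)$. Then $p^\circ=(0,V^\circ)$ is an exponentially stable equilibrium of (12), at which $\omega_0=m^{-1/2}$. Its basin contains every point of the domain with $\psi=0$.

*Proof:* On $\psi=0$,

$$\dot V_1=V_1\Big(\frac1{V_2}-\frac1{V_2^\circ}\Big),\qquad\dot V_2=\frac{V_1^2}{V_2}-\frac{V_2}m .$$

The Jacobian at $V^\circ$ has trace $-2/m$ and determinant $2(V_1^\circ)^2/(V_2^\circ)^3>0$. Together with $\dot\psi=-\psi$, this gives exponential stability. On $\psi=0$, the function

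$$U=V_2^\circ\Big(\tfrac12V_1^2-(V_1^\circ)^2\ln|V_1|\Big)+\tfrac12(V_2-V_2^\circ)^2$$

satisfies $\dot U=-(V_2-V_2^\circ)^2(V_2+V_2^\circ)/(mV_2)\le0$. Hence $V$ is bounded and $V_1$ stays away from zero. So does $V_2$, because $\dot V_2>0$ when $V_2<\sqrt m|V_1|$. The invariance principle gives $V\to V^\circ$. ■

Let $\mathcal U\subset\mathbb R^4$ be the open set of points whose $p$ lies in this basin. It contains all feasible points with $V_1<0<V_2$. Consequently, the open set $\mathcal U\cap\mathcal A$ contains points arbitrarily close to $\mathbf x^*$.

*Theorem 2:* Consider game (9) on the ring, with $M=mI_4$. For every compact $K\subset\mathcal U$ and every $\beta>0$, there is $c>0$ with the following property. If $\delta\le c$ and $\kappa\ge1/c$, then every cold start with $\mathbf x(0)\in K$ gives a bounded solution of MAS (4) that satisfies, for all large $t$,

$$|\psi|\le\beta,\qquad|V-V^\circ|\le\beta,\qquad\Big|\frac{\mathrm d}{\mathrm dt}\arg s-\frac1{\sqrt m}\Big|\le\beta .$$

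In particular, for $\beta<\min\{1,m^{-1/2}\}$, the actions do not converge.

*Proof:* Note that $\epsilon+\gamma\le c\delta^2$.

*Step 1 (exact reduction).* Nodes 1 and 3 have the same neighbors, as do nodes 2 and 4. By uniqueness, $\mathbf y_1=\mathbf y_3$, $\mathbf y_2=\mathbf y_4$, $\mu_1=\mu_3$ and $\mu_2=\mu_4$ for all time. Let $n_j$ be the estimate of $x_j$ held by the neighbors of $j$, and put $o_j=n_j-y_{jj}$. Then $\delta\dot y_{jj}=2o_j$ and $\delta\dot n_j=-2o_j-(n_j-x_j)$, so

$$\delta^2\ddot o_j+5\delta\dot o_j+2o_j=\delta\dot x_j,\qquad o_j(0)=\dot o_j(0)=0 .$$

Moreover, $\mathbf y_2-\mathbf y_1=(o_1,-o_2,o_3,-o_4)^T$. Define $\sigma,v,\zeta\in\mathbb C$ and $\xi,w\in\mathbb R$ by

$$s(\mathbf y_1)=\sigma-\frac{\delta v}4,\quad s(\mathbf y_2)=\sigma+\frac{\delta v}4,\quad\zeta=\dot s,\quad\xi=2(\mu_1+\mu_2),\quad w=\frac\delta2(\mu_2-\mu_1).$$

By (4) and (10),

$$\begin{aligned}
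\epsilon\ddot d&=-m\dot d+q+O(\|\eta\|)&&\text{(13a)}\\
\epsilon\dot\zeta&=-m\zeta-b-\xi\sigma-wv+O(\|\eta\|)&&\text{(13b)}\\
\epsilon\dot\xi&=4\big(|\sigma|^2+\delta^2|v|^2/16-1+2\langle\sigma,\zeta\rangle\big)\quad&&\text{(13c)}\\
\epsilon\dot w&=\tfrac12\delta^2\langle v,\sigma+\zeta\rangle-4\gamma w&&\text{(13d)}\\
2\dot d&=\delta^2\ddot v+5\delta\dot v+2v.&&\text{(13e)}
\end{aligned}$$

All of $\dot d,\zeta,\xi,w,v,\dot v$ vanish at $t=0$. Take $K'$ from Lemma 2 applied to (12) and $p(K)$. Suppose that on $[0,T]$

$$p\in K',\qquad|\dot d|+|\zeta|+|\xi|+|wv|\le R. \tag{14}$$

Then $\|\mathbf x\|$, $1/|s|$ and $1/V_2$ are at most $c_0$. By (6), $\eta=O(\delta)$ and $\dot\eta=O(1)$. Hence $\sigma=s+O(\delta)$, $v=O(1)$ and $\dot v=O(1/\delta)$. Below, $\Xi$ denotes any quantity bounded in modulus by $c_0e^{-t/(c_0\epsilon)}+O(\delta)$. Since $\dot q=O(1)$, (13a) gives $\dot d=q/m+\Xi$.

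*Step 2 (direction of the disagreement).* By (13a) and (13e),

$$mv(t)=\int_0^t\varphi(\tau)\big(q(t-\tau)+O(\delta)\big)\,\mathrm d\tau ,$$

where $\varphi$ is the density of a sum of three independent exponential variables with rates $m/\epsilon$ and $(5\pm\sqrt{17})/(2\delta)$. Its mean is $O(\delta)$. Its distribution function $\theta$ satisfies

$$1-\theta(t)=O(\delta/t),\qquad\int_0^t\tau\varphi(\tau)\,\mathrm d\tau=O(\delta)\theta(t),\qquad\theta(t)\le8\theta(t/2).$$

The first bound is Markov's inequality. The second holds because conditioning on being at most $t$ does not increase the mean. For the third, write $\theta(t)$ as the integral of a product of three decreasing densities over a simplex, and rescale the variables by 2.

Writing $v=(v_1+\mathrm iv_2)s$, we conclude that

$$v_1+\mathrm iv_2=\frac{\theta}{m}\big(V+O(\delta)\big),\qquad\frac\theta{c_0}\le v_2\le c_0\theta,\qquad|v|\le c_0v_2 . \tag{15}$$

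These estimates hold down to $t=0$, where $v$ vanishes.

*Step 3 (the subproblem layer).* Equation (13d) gives $|w|=O(\delta^2\min\{t/\epsilon,1/\gamma\})$. For $t\ge1$, (14) and (15) give $w=O(1)$. Thus $\epsilon w$, $\gamma w$ and $\epsilon\dot w$ are $O(\delta^2)$ throughout, and $\epsilon\frac{\mathrm d}{\mathrm dt}(b+wv)=O(\delta)$. Equations (13b) and (13c) become

$$\epsilon\dot\zeta=-m\zeta-\xi s-(b+wv)+O(\delta),\qquad\epsilon\dot\xi=4\psi+8\langle s,\zeta\rangle+O(\delta).$$

As a system in $(\zeta,\xi)$, this has characteristic polynomial $(\lambda+m)(\lambda^2+m\lambda+8|s|^2)$. Without the error terms, its instantaneous equilibrium has derivative $O(\delta/\epsilon)$ and is bounded by $c_0$ at $t=0$. Lemma 1, applied to the deviation from that equilibrium, yields

$$\rho=\rho_0+\Xi,\qquad m(\omega-\omega_0)=g-wv_2+\Xi,\qquad|\zeta|+|\xi|\le c_0(1+|wv|). \tag{16}$$

Here $g=-\mathrm{Im}(b/s)-m\omega_0$ is a smooth function of $\mathbf x$ with $|g|\le c_0$.

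*Step 4 (a uniform bound on $wv$).* By (15) and (16),

$$\langle v,\sigma+\zeta\rangle=|s|^2\big(v_1(1+\rho)+v_2\omega\big)+O(\delta|v|)=|s|^2v_2(\omega-\omega_0+\Xi).$$

With $\chi=\delta^2|s|^2/(2m)$, equation (13d) therefore reads

$$\epsilon\dot w=-(\chi v_2^2+4\gamma)w+\chi v_2(g+\Xi). \tag{17}$$

For $0\le\tau\le t$, at least half of $[\tau,t]$ lies in $[t/2,t]$. Hence $\int_\tau^t\theta^2\ge(t-\tau)\theta(t)^2/128$. Put $Q=\delta^2\theta(t)^2/\epsilon$. Variation of constants in (17), with (15) and the monotonicity of $\theta$, gives

$$|w(t)v(t)|\le c_0\int_0^tQe^{-Q(t-\tau)/c_0}\,\mathrm d\tau\le c_0 .$$

By (16), the second bound in (14) is strict once $R$ is large.

*Step 5 (the slow motion).* Let $t\ge\sqrt c$. Then $\Xi=O(\sqrt c)$, $v_2=V_2/m+O(\sqrt c)$ and $w=O(1)$. The function $w_0=mg/V_2$ has $\dot w_0=O(1)$. As $\epsilon+\gamma\le c\delta^2$, (17) gives

$$\frac{\mathrm d}{\mathrm dt}(w-w_0)=-\frac{\chi v_2^2}{\epsilon}\big(w-w_0+O(\sqrt c)\big),\qquad\frac{\chi v_2^2}\epsilon\ge\frac1{c_0c}.$$

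For $t\ge2\sqrt c$, it follows that $w=w_0+O(\sqrt c)$, and then $\omega=\omega_0+O(\sqrt c)$ by (16).

Comparing (11) with (12), we see that $p$ solves (12) with an error that is $O(1)$ for $t\le2\sqrt c$ and $O(\sqrt c)$ afterwards. For small $c$, Lemma 2 keeps $p$ in the interior of $K'$. Thus (14) extends to all $t\ge0$, the solution is bounded, and $\|p-p^\circ\|\le c_3e^{-2\alpha t}+O(\sqrt c)$. Since $\omega=\frac{\mathrm d}{\mathrm dt}\arg s$, the theorem follows from Lemma 3. ■

*Remark 2:* For game (9) and any compact $K\subset\mathcal U\cap\mathcal A$, Theorems 1 and 2 give one constant $c$ such that, when $\epsilon,\delta\le c$, cold starts in $K$ converge if $\kappa\le c$ and do not converge if $\kappa\ge1/c$. Hence, for $\gamma=0$, separate upper bounds on $\epsilon_2/\epsilon_1$ and $\epsilon_3/\epsilon_1$ cannot ensure convergence on any fixed neighborhood of the equilibrium $(\mathbf x^*,0,0,1_4\otimes\mathbf x^*)$. Theorem 2 of [1] therefore fails whatever positive values its constants $l_1,l_2$ take. Its proof uses $\|\mathbf x-\mathbf x^*\|\le l_1\|\mathbf z\|$, which is false at every cold start with $\mathbf x(0)\neq\mathbf x^*$.

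The ring's symmetry allowed a common cost and arbitrarily small $\epsilon$. The threshold itself does not require symmetry.

*Theorem 3:* Let $\mathcal G$ be any connected weighted graph with $N\ge4$ that is not a star, and let $M=mI_N$ and $\gamma=0$. There is a game satisfying Assumptions 1–3, with quadratic costs and one quadratic constraint held by two players, for which the following holds. For some $\mathbf x^0\in\mathcal A$ and $c>0$, the cold start at $\mathbf x^0$ does not converge whenever $\delta^3/c\le\epsilon\le c\delta^2$.

*Proof:* Let $t_{ij}$ be entry $i$ of $B_j^{-1}1_N$. It is positive, since $B_j$ is positive definite with nonpositive off-diagonal entries. Also,

$$\textstyle\sum_kL_{ik}t_{kj}=1-a_{ij}t_{ij}. \tag{18}$$

We claim that, for some players $k,l$, no value occurs $N-1$ or more times among $\Delta_j=t_{kj}-t_{lj}$. Suppose otherwise. Then each row of $(t_{ij})$ equals the first row, plus a constant, plus a vector with at most one nonzero entry. These entries lie in one column $j_0$, since two in different columns would supply the required pair. For $j\ne j_0$, the columns then differ by constants, so (18) makes $a_{ij}t_{ij}$ independent of $j\neq j_0$. Taking $j=i$ gives $a_{ij}=0$ for all $i,j\ne j_0$. Thus $\mathcal G$ is a star, a contradiction.

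Sort the $\Delta_j$, and pair the first with the next to last and the second with the last. After relabeling, $\Delta_1\ne\Delta_2$ and $\Delta_3\ne\Delta_4$. Keep $s$ as in (8), and for a large constant $\Lambda$ put

$$d=\frac{(\Delta_1-\Delta_2)(x_1-x_2)+\mathrm i(\Delta_3-\Delta_4)(x_3-x_4)}{2\Lambda}.$$

Define the first four components of $\nabla f$ by (10). They are affine, so integrating component $j$ in $x_j$ gives a quadratic cost $f_j$. For $j>4$, take $f_j=x_j^2/2$ and $x_j^0=0$. These actions stay zero. Set $h_k=h_l=\sqrt2\,\psi$.

In the coordinates $(s,d)$, flow (3) is the same as for game (9). Hence Assumptions 1–3 hold, and we can choose $\mathbf x^0\in\mathcal A$ with $s=1$ and $d=(1+\mathrm i)/2$. Define

$$s(\mathbf y_k)=\sigma-\frac{\Lambda\delta v}4,\quad s(\mathbf y_l)=\sigma+\frac{\Lambda\delta v}4,\quad\xi=\sqrt2(\mu_k+\mu_l),\quad w=\frac{\sqrt2\Lambda\delta}4(\mu_l-\mu_k).$$

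Then (13a)–(13d) hold with $\Lambda\delta$ in place of $\delta$. In place of (13e), equation (6) gives

$$\mathrm{Re}\,v(t)=\int_0^{t/\delta}\Big[\frac{\varphi_1(\tau)-\varphi_2(\tau)}{\Delta_1-\Delta_2}\,\mathrm{Re}\,\dot d(t-\delta\tau)+\frac{\varphi_1(\tau)+\varphi_2(\tau)}{\Lambda}\,\mathrm{Re}\,\zeta(t-\delta\tau)\Big]\mathrm d\tau .$$

Here $\varphi_j(\tau)=(e^{-B_j\tau}1_N)_k-(e^{-B_j\tau}1_N)_l$ decays exponentially and has integral $\Delta_j$. The same formula holds for imaginary parts, with indices 3 and 4.

Assume (14), and note that $\delta\le c^2$. Constants in $O(\cdot)$ may now depend on $\Lambda$. The constants $c_0$ do not, and $c_R$ denotes constants that may depend on $R$ but not on $\Lambda$. As $\dot d=q/m+\Xi$ and $\epsilon/\delta\le c\delta$, the last formula gives

$$|v-q/m|\le c_R/\Lambda+O(\delta)\qquad(t\ge\Lambda\delta).$$

This replaces Step 2, and Step 3 is unchanged. For $t\le\Lambda\delta$, (13d) gives $w=O(\delta^3/\epsilon)=O(c)$, so $wv=O(c)$.

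For $t\ge\Lambda\delta$, we have $1/c_0\le v_2\le c_0$. Equation (17) holds with $\chi$ multiplied by $\Lambda^2$ and with an error of at most $c_R/\Lambda$ added to $\Xi$. It gives $|w|\le c_0$, and hence $|wv|\le c_0$. Step 5 then applies with errors $c_R/\Lambda+O(\sqrt c)$. Choosing $R$, then $\Lambda$, and then $c$, we obtain $|s|\ge1/2$ and $\omega\ge\frac12m^{-1/2}$ for all large $t$. ■

*Remark 3:* Equation (13d) explains the threshold. At a rate of order $\delta^2/\epsilon$, the multiplier disagreement enforces $\langle\dot d,s+\dot s\rangle=0$, which is not a constraint of the game. In Theorem 3, the costs need not be common or convex, and the two constraint holders need not be among the four players whose actions enter the constraint.

**A numerical example:** The following values come from the theorems, without simulation. Take game (9) with $M=10I_4$, as in the example of [1], and a cold start at $\mathbf x(0)=(3/2,1/2,1/2,-1/2)^T$. Here $s=1$, $V=(-1+\mathrm i)/2$ and $f=1/2$, so $\mathbf x(0)\in\mathcal U\cap\mathcal A$. Let $\epsilon_1=1$ and $\epsilon_3=\delta$. For all sufficiently small $\delta$, the outcomes are as follows.

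| Constraint holders | $\epsilon_2$ | $\gamma$ | Actions |
|---|---|---|---|
| All players | $\delta^{a}$, fixed $0<a<2$ | $0$ | Converge to $\mathbf x^*$ |
| All players | $\delta^{a}$, fixed $a>2$ | $0$ | Circle forever |
| All players | $\delta^3$ | $\delta^3$ | Circle forever |
| All players | $\delta^3$ | $\delta$ | Converge to $\mathbf x^*$ |
| Player 1 only | $\delta^3$ | $0$ | Converge to $\mathbf x^*$ |

In the circling cases, as $\delta\to0$, the long-run time per revolution tends to $2\pi\sqrt{10}\approx19.87$. Since $|V^\circ|^2=10/11$, the lower and upper limits of the cost tend to $10/11$ and $54/11$. Every player thus ends up permanently worse off than at the start.

**Conclusion:** For regular equality-constrained games with an exponentially stable SQP flow, cold starts in a compact subset of its basin converge when $\epsilon_2,\epsilon_3\ll\epsilon_1$ and $\epsilon_3^2\ll\epsilon_1\epsilon_2+\gamma\epsilon_1^2$. A four-player game shows that the last condition is optimal up to a constant factor. With an arbitrarily fast subproblem solver, the multiplier-consensus gain needed in the worst case is therefore of order $(\epsilon_3/\epsilon_1)^2$. Inequality constraints and the best constants are not treated here.
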